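\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Short Proof of the Minimum Probe Criterion for\\ Fractional-Order Systems with Generic or Distinct Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the criterion of Pequito, Bogdan and Pappas for structural observability of discrete-time fractional-order systems, and the minimum sensor placement based on it. The criterion is false as originally stated: it can fail when two fractional orders coincide, and when the time horizon is shorter than the number $n$ of states. We prove it for every network in two cases: for almost all orders and every horizon $K\ge n$, and for all pairwise distinct positive non-integer orders once $K$ exceeds a bound depending only on $n$. In the first case, the orders of states with self-loops are unrestricted, and the proof is a degree count along a spanning forest. In both cases, an optimal placement has one sensor in each strongly connected component without outgoing edges, and is found in linear time. Finally, a star network shows that the hypotheses cannot be dropped.
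\end{abstract}

\section{INTRODUCTION}

Fractional-order difference equations model signals with long memory, such as recordings of brain activity. Since probes are costly and sometimes invasive, it is natural to ask how few states must be measured to recover all the others. The rank test for observability of these systems is given in~\cite{Guermah}. Pequito, Bogdan and Pappas~\cite{PBP} posed the structural version, in the sense of Lin~\cite{Lin}, where only the zero pattern of the coupling matrix is known. Their Theorem~3 characterizes structural observability by an accessibility condition and a generic rank condition. Their Theorem~4 deduces that a weighted matching algorithm, in the spirit of~\cite{PKA}, finds a minimum placement. For the effect of memory on the dual problem of selecting driven nodes, see~\cite{Reed} and the account in~\cite{LiLiu}.

The argument in~\cite{PBP} treats the transition matrices $G_0,\ldots,G_K$ as the modes of a switched system, and appeals to the structural controllability theorem of Liu, Lin and Chen~\cite{LLC} and to its proof. However, the entries of these matrices are not independent, and a switched system has access to all their products. The comparison is not valid in general, and both theorems of~\cite{PBP} fail on a network with three states (Section~\ref{example}). Therefore they cannot be proved without further hypotheses. We know of no earlier proof of a corrected version.

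The closest earlier argument is that of Cowan et al.~\cite[Proposition~2]{Cowan}, who show that accessibility suffices when each node carries a generic rational transfer function. They keep only a spanning tree, write transfer functions as products along its paths, and separate these products by their poles. We borrow the first two ideas throughout, and the third for distinct orders. Their result does not apply here, since the node dynamics are not rational and may have only one parameter, or none. Accessibility is also the only obstruction for the nonlinear networks of~\cite{Angulo}.

\textbf{Main Contribution:} We give a self-contained proof of the two theorems of~\cite{PBP} for almost all orders and every horizon $K\ge n$. It uses no switched systems, cacti or matching theory. The states are added one at a time, and each is distinguished from its predecessors because one polynomial in one variable is nonzero. A separate argument covers all pairwise distinct orders, for sufficiently large $K$. As conditions valid for all networks, the bound $K\ge n$ in the first result and distinctness in the second are both sharp.

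Section~\ref{problem} states the problem, and Section~\ref{prelim} contains the terminology and two lemmas. The main results are in Section~\ref{main}, the counterexamples in Section~\ref{example}, and the conclusions in Section~\ref{conclusions}.

\section{Problem Statement}\label{problem}

Let $\alpha_1,\ldots,\alpha_n$ be positive non-integers, called the \emph{orders}, and let $\mathcal J\subseteq\{1,\ldots,n\}$ index the measured states. Consider
\begin{equation}\label{sys}
x_{k+1}=\sum_{j=0}^{k}A_jx_{k-j},\qquad y_k=(x_k^v)_{v\in\mathcal J},
\end{equation}
where $A_0=A\in\mathbb R^{n\times n}$ and $A_j=\operatorname{diag}\big((-1)^j\binom{\alpha_v}{j+1}\big)_{v=1}^n$ for $j\ge1$. Then $x_k=G_kx_0$, with
\[
G_0=\mathbb I_n,\qquad G_k=\sum_{j=0}^{k-1}A_jG_{k-1-j}\quad(k\ge1).
\]
This is the recursion used in~\cite{PBP}, except that $G_0$ is misprinted there as $A$, which would give $x_1=A^2x_0$. Remark~\ref{conventions} discusses this and other conventions. The zero pattern of $A$ is given, and its nonzero entries are \emph{free}.

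\begin{definition}
For given orders, system~\eqref{sys} is \emph{structurally observable at time $K$} if the map $x_0\mapsto(y_0,\ldots,y_K)$ is injective for some $A$ with the given pattern. \hfill$\diamond$
\end{definition}

\noindent$\mathcal P_1$ Given the pattern, the orders and $K$, find a smallest $\mathcal J$ for which~\eqref{sys} is structurally observable at time $K$.

\section{PRELIMINARIES AND TERMINOLOGY}\label{prelim}

The matrix of $x_0\mapsto(y_0,\ldots,y_K)$ is the \emph{observability matrix}. Its minors are polynomials in the free entries and the orders. Hence, if it has rank $n$ for one choice of the free entries, even a choice in which some of them vanish, then it has rank $n$ for almost all choices.

The digraph $\mathcal D(M)$ of an $n\times n$ matrix $M$ has vertices $1,\ldots,n$ and an edge $(v,u)$ whenever $M_{uv}\ne0$. A vertex is \emph{accessible} if it has a path, possibly of length zero, to $\mathcal J$. It is \emph{loop-free} if $A_{vv}=0$. A strongly connected component (SCC) is \emph{non-bottom linked} if no edge leaves it. We write $\lor$ for the union of patterns, g-rank for the largest rank allowed by a pattern, and $\mathbb I_n^{\mathcal J}$ for the columns of $\mathbb I_n$ indexed by $\mathcal J$. The coefficient of $z^k$ in a power series $f$ is $[z^k]f$.

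In terms of $X(z)=\sum_kx_kz^k$, the recursion~\eqref{sys} reads
\begin{equation}\label{gf}
\big(\operatorname{diag}(d_{\alpha_1},\ldots,d_{\alpha_n})-zA\big)X=x_0,\qquad
d_\alpha=1+\sum_{j\ge2}\binom{\alpha}{j}(-z)^j=(1-z)^\alpha+\alpha z.
\end{equation}

\begin{lemma}\label{degree}
The coefficient $p_k(\alpha)=[z^k](1/d_\alpha)$ is a polynomial in $\alpha$. It is zero for $k=1$, and has degree exactly $k$ otherwise. \hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
We have $p_0=1$, $p_1=0$ and $p_k=-\sum_{j=2}^k(-1)^j\binom{\alpha}{j}p_{k-j}$ for $k\ge2$, so $\deg p_k\le k$. Write the coefficient of $\alpha^k$ in $p_k$ as $(-1)^kc_k/k!$. Then $c_0=1$, $c_1=0$ and $c_k=-\sum_{j=2}^k\binom kjc_{k-j}$. Thus $c_2=-1$, and by induction $c_k$ is odd for every $k\ge3$, since
\[
c_k\equiv1+\sum_{j=2}^{k-2}\binom kj=2^k-2k-1\pmod 2 .
\]
In particular, $c_k\neq0$ for $k\ne1$.
\end{IEEEproof}

The next lemma is used only for distinct orders. The substitution $z=1-e^w$ turns $d_\alpha$ into the entire function $g_\alpha(w)=e^{\alpha w}+\alpha(1-e^w)$.

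\begin{lemma}\label{zero}
If $\alpha>0$ is not an integer, then $g_\alpha$ has a zero that is not a zero of any $g_\beta$ with $\beta>0$, $\beta\ne\alpha$. \hfill$\diamond$
\end{lemma}

\begin{IEEEproof}
At a common zero, $e^{\alpha w}/\alpha=e^{\beta w}/\beta$, so $\operatorname{Re}w=(\log\alpha-\log\beta)/(\alpha-\beta)>0$. It therefore suffices to find a zero of $g_\alpha$ with $\operatorname{Re}w\le0$.

Put $s=r^\alpha/\alpha$. Let $r$ increase from the root of $r+s=1$ in $(0,1)$ until the first moment when $s=1+r$ or $r=1$. Throughout, there is a possibly degenerate triangle with vertices $0,1,u$, where
\[
u=re^{i\theta},\qquad 1-u=se^{-i\psi},
\]
and the angles $\theta,\psi\in[0,\pi]$ vary continuously. Initially $\theta=\psi=0$. At the end, either $\theta=\pi$ and $\psi=0$, or else $r=1$, $\psi=(\pi-\theta)/2$ and $1/\alpha=s\le2$. Hence $\alpha\theta+\psi$ takes every value in $[0,\pi\min(\alpha,\frac12)]$.

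Let $\delta\in(0,\min(\alpha,\frac12)]$ be the distance from $\alpha$ to $\mathbb Z$. Some multiple of $2\pi\delta$ is within $\pi\delta$ of $\pi$. Changing its sign if necessary, we obtain $m\in\mathbb Z$ and $\phi\in[0,\pi\delta]$ with $2\pi m\alpha\equiv\pi-\phi\pmod{2\pi}$. Choose $r$ with $\alpha\theta+\psi=\phi$, and set $w=\log r+i(\theta+2\pi m)$. Then $\operatorname{Re}w\le0$ and $e^{\alpha w}=-r^\alpha e^{-i\psi}=-\alpha(1-e^w)$.
\end{IEEEproof}

\section{Main Results}\label{main}

We first prove the criterion of~\cite[Theorem~3]{PBP}, with the hypotheses it was missing, and then solve $\mathcal P_1$.

\begin{theorem}\label{criterion}
Fix any pattern, and assume one of the following:
\begin{enumerate}
\item[(a)] $K\ge n$, and the orders of the loop-free vertices lie outside the zero set of a certain nonzero polynomial. This polynomial depends only on the pattern and on the remaining orders, which are arbitrary.
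\item[(b)] The orders are pairwise distinct and $K\ge K_n$, where $K_n\ge1$ is a certain integer depending only on $n$.
\end{enumerate}
Then system~\eqref{sys} is structurally observable at time $K$ if and only if
\begin{enumerate}
\item[(i)] every vertex of $\mathcal D(G_0\lor\ldots\lor G_K)$ is accessible, and
\item[(ii)] $\text{g-rank}\,[G_0,\ldots,G_K,\mathbb I_n^{\mathcal J}]=n$. \hfill$\diamond$
\end{enumerate}
\end{theorem}

In particular, (a) places no restriction on the orders when every vertex has a self-loop.

\begin{IEEEproof}
Condition (ii) always holds, as $G_0=\mathbb I_n$. Since the $A_j$ with $j\ge1$ are diagonal, $(G_k)_{uv}\ne0$ requires a path from $v$ to $u$ in $\mathcal D(A)$. As $G_1=A$, condition (i) says precisely that every vertex of $\mathcal D(A)$ is accessible. A non-accessible vertex gives a zero column in the observability matrix, which proves necessity.

Conversely, assume (i), and let $h_v$ be the distance from $v$ to $\mathcal J$ in $\mathcal D(A)$. For each $v\notin\mathcal J$, choose an edge $(v,\rho(v))$ with $h_{\rho(v)}=h_v-1$. Give these edges weight $1$, and set all other off-diagonal entries of $A$ to zero. Define
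\[
q_v=d_{\alpha_v}-A_{vv}z,\qquad
f_v=\begin{cases}1/q_v,&v\in\mathcal J,\\ zf_{\rho(v)}/q_v,&v\notin\mathcal J,\end{cases}
\]
so that $f_v=z^{h_v}+{}$higher terms. Multiplying~\eqref{gf} on the left by $(f_1,\ldots,f_n)$ gives
\begin{equation}\label{sum}
\sum_{v\in\mathcal J}X^v(z)=\sum_{v=1}^nf_v(z)\,x_0^v .
\end{equation}
Thus the outputs at a set $T$ of times determine $x_0$ whenever the $n$ vectors $([z^\ell]f_v)_{\ell\in T}$ are linearly independent.

\emph{Case (a).} Let $T$ be any set of $n+1$ times. Let $t_v=\alpha_v$ if $v$ is loop-free, and $t_v=A_{vv}$ otherwise. As a polynomial in $t_v$,
\begin{equation}\label{deg}
[z^j](1/q_v)\ \text{ has degree at most $j$, with equality if $j\ne1$.}
\end{equation}
For loop-free $v$ this is Lemma~\ref{degree}. Otherwise it follows from $1/q_v=\sum_{i\ge0}t_v^iz^i/d_{\alpha_v}^{\,i+1}$.

We choose the $t_v$ one at a time, in order of nondecreasing $h_v$, keeping the vectors independent. Let $v$ be the next vertex, and put $h=h_v$. Choose a nonzero functional $\lambda(f)=\sum_{\ell\in T}\lambda_\ell[z^\ell]f$ that kills every earlier $f_u$ and has no term with $\ell=h+1$. This is possible because we impose at most $n$ linear conditions on $n+1$ unknowns. Let $k$ be the largest index with $\lambda_k\ne0$. If $k<h$, then some earlier vertex $u$ has $h_u=k$, and $\lambda(f_u)=\lambda_k\ne0$, a contradiction. Hence $k-h\ge0$ and $k-h\ne1$.

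Now $f_v=z^hF/q_v$, where the series $F$ is already fixed and $F(0)=1$. By~\eqref{deg}, $\lambda(f_v)$ is a polynomial in $t_v$ of degree exactly $k-h$. Choose an admissible $t_v$ that is not a root. Then $\lambda$ separates $f_v$ from the earlier $f_u$, and the induction continues.

Taking $T=\{0,\ldots,n\}$, we conclude that some $n\times n$ minor of the observability matrix at time $n$ is a nonzero polynomial in the free entries and the loop-free orders. View it as a polynomial in the free entries, and pick a nonzero coefficient. Wherever this coefficient does not vanish, the system is structurally observable at all times $K\ge n$. The product of these coefficients, over the sets $\mathcal J$ satisfying (i), is the polynomial in (a).

\emph{Case (b).} Set every $A_{vv}=0$, and let $P_v$ be the vertex set of the chosen path from $v$ to $\mathcal J$, endpoints included. With $z=1-e^w$, each $f_v$ extends from a neighborhood of $w=0$ to the meromorphic function
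\[
f_v=(1-e^w)^{h_v}\Big/\prod_{u\in P_v}g_{\alpha_u}(w).
\]
Suppose that a nontrivial linear combination of the $f_u$ is constant. Among the vertices occurring in it, take $v$ with $h_v$ largest, so that $v\notin P_u$ for the others. Let $w_v$ be the zero of $g_{\alpha_v}$ given by Lemma~\ref{zero}. Since $1-e^{w_v}=-e^{\alpha_vw_v}/\alpha_v\ne0$, the function $f_v$ has a pole at $w_v$, while the other terms do not. This is impossible, so the infinite matrix $([z^\ell]f_v)_{\ell\ge1,\,v}$ has a nonzero $n\times n$ minor.

These minors are polynomials in the orders. By Hilbert's basis theorem, finitely many of them generate the ideal of all of them, and so one of these generators is nonzero at the given orders. There are finitely many rooted forests on $n$ vertices, so the generators for all of them involve only rows $\ell\le K_n$, for some $K_n$. Hence $T=\{1,\ldots,K_n\}$ suffices.
\end{IEEEproof}

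Every vertex has a path to a non-bottom linked SCC, and no path leaves such an SCC. This gives the following restatement.

\begin{corollary}\label{scc}
Under (a) or (b), system~\eqref{sys} is structurally observable at time $K$ if and only if $\mathcal J$ meets every non-bottom linked SCC of $\mathcal D(A)$. \hfill$\diamond$
\end{corollary}

\begin{algorithm}[h]
\small
\KwIn{the pattern of $A$}
\KwOut{a set $\mathcal J$ of dedicated sensors}
\textbf{Step 1.} Compute the SCCs of $\mathcal D(A)$.

\textbf{Step 2.} Return the lowest-numbered vertex of each non-bottom linked SCC.
\caption{Minimum sensor placement under (a) or (b)}\label{alg}
\end{algorithm}

For comparison, the algorithm of~\cite{PBP} finds a minimum weight maximum matching between the rows and columns of $[G_0^\intercal,\ldots,G_K^\intercal,S]$. The columns of $S$ are the indicators of the non-bottom linked SCCs. Entries of $S$ have weight one, and the other nonzero entries have weight zero. Sensors are placed at the rows matched into $S$, at the unmatched rows, and at the lowest-numbered vertex of each SCC whose column is unused. The next result contains~\cite[Theorem~4]{PBP} under our hypotheses.

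\begin{theorem}\label{placement}
Under (a) or (b), Algorithm~\ref{alg} solves $\mathcal P_1$ in time $O(n+e)$, where $e$ is the number of edges of $\mathcal D(A)$. The algorithm of~\cite{PBP} returns the same set in time $O(c^3)$, where $c$ is the number of columns of $[G_0^\intercal,\ldots,G_K^\intercal,S]$. \hfill$\diamond$
\end{theorem}

\begin{IEEEproof}
The SCCs are disjoint, so optimality follows from Corollary~\ref{scc}. They are computed in time $O(n+e)$ by depth-first search~\cite{Tarjan}. The digraphs $\mathcal D(A)$ and $\mathcal D(G_0\lor\ldots\lor G_K)$ have the same reachability relation, and hence the same non-bottom linked SCCs. The diagonal of $G_0$ is a matching of weight zero covering all rows. Thus an optimal matching covers all rows and uses no column of $S$, and the two outputs agree. As $c\ge n$, the Hungarian method finds this matching in time $O(c^3)$~\cite{PS}.
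\end{IEEEproof}

\begin{remark}\label{conventions}
Case (a) adapts to the other readings of~\cite{PBP}.
\begin{enumerate}
\item The windows $y_1,\ldots,y_K$ and $y_0,\ldots,y_{K-1}$ also appear there. Since $T$ was arbitrary, the proof applies to both for $K\ge n+1$.
\item If the diagonal entries of $A_1,A_2,\ldots$ are also regarded as free, the criterion holds for all $K\ge n$ with no further hypothesis. Indeed, generic orders supply one admissible choice of these entries.
\item If the model is $\Delta^{\bm\alpha}x_{k+1}=Ax_k$ as in~\cite{Guermah}, then $A_0=A+\operatorname{diag}(\alpha_v)$ and $d_\alpha$ becomes $(1-z)^\alpha$. Now $p_k=\binom{\alpha+k-1}{k}$, so the proof of case (a) applies without Lemma~\ref{degree}. We do not claim case (b) for this model.
\item The redundancy of (ii) is not caused by correcting $G_0$. The matrices as printed in~\cite{PBP} are $G_kA$, with linear part $\operatorname{diag}(p_k(\alpha_v))A$ in the entries of $A$. For generic data, each of the $n$ matrices with $k=0,2,\ldots,n$ contains the pattern of $A$. Under (i), each vertex outside $\mathcal J$ has an outgoing edge, and can be matched in a different one of these matrices. So for $K\ge n$, (i) still implies (ii) in the transposed form used by the algorithm of~\cite{PBP}. \hfill$\diamond$
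\end{enumerate}
\end{remark}

\section{AN ILLUSTRATIVE EXAMPLE}\label{example}

Let $n\ge3$ and $K\ge1$, and consider the star whose only free entries are $A_{1v}$ and $A_{v1}$ for $v=2,\ldots,n$. It is strongly connected. Hence $\mathcal J=\{1\}$ satisfies (i) and (ii), and it is the set returned by the algorithm of~\cite{PBP}. Eliminating the leaves from~\eqref{gf} gives
\[
\Big(d_{\alpha_1}-z^2\sum_{v\ge2}\frac{A_{1v}A_{v1}}{d_{\alpha_v}}\Big)X^1
=x_0^1+z\sum_{v\ge2}\frac{A_{1v}x_0^v}{d_{\alpha_v}} .
\]
The factor on the left has constant term $1$. So $y_0,\ldots,y_K$ all vanish exactly when the right side vanishes modulo $z^{K+1}$. Consequently, the star is structurally observable at time $K$ if and only if
\[
W=\big(p_k(\alpha_v)\big)_{0\le k<K,\ 2\le v\le n}
\]
has rank $n-1$. This fails in three ways.

\emph{Repeated orders.} If $\alpha_2=\alpha_3$, then two columns of $W$ agree for every $K$. Thus Theorems~3 and~4 of~\cite{PBP} are false as stated, already for $n=3$. Explicitly, the trajectory starting at $(0,A_{13},-A_{12},0,\ldots,0)^\intercal$ stays on the line through this vector and is never seen. If all leaves have the same order, any two unmeasured leaves give such a trajectory, so at least $n-2$ sensors are needed. The misprint $G_0=A$ does not remove the counterexample: this vector lies in $\ker A$, and (ii) still holds because $A^2$ generically has a nonzero diagonal.

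\emph{Short horizons.} Since $p_1=0$, we have $\operatorname{rank}W\le\max(1,K-1)$. This is less than $n-1$ whenever $K<n$, whatever the orders. Hence the bound $K\ge n$ in (a) is sharp for every $n\ge3$.

\emph{Exceptional distinct orders.} Let $n=K=4$ and $(\alpha_2,\alpha_3,\alpha_4)=(\frac14,\frac12,\frac32)$. We have $p_2=-\binom\alpha2$ and $p_3=\binom\alpha3$, and $4p_3-p_2=\frac18p_0$ at all three orders. Thus $\operatorname{rank}W\le2$. So genericity in (a) cannot be replaced by distinctness, and one cannot in general take $K_n=n$ in (b).

\section{CONCLUSIONS AND FURTHER RESEARCH}\label{conclusions}

The criterion and the placement algorithm of~\cite{PBP} are not valid without restrictions. They are valid for almost all orders when $K\ge n$, and for all pairwise distinct orders when $K\ge K_n$. In these cases the problem reduces to accessibility in $\mathcal D(A)$, and no matching needs to be computed. We have not obtained an explicit value of $K_n$. It also remains to characterize the individual networks that are observable at shorter horizons, or when loop-free vertices share an order.

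\end{document}
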